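\documentclass{amsart}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\newcommand\N{\mathbb N}
\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\ii{\mathbf i}
\newcommand\al\alpha
\newcommand\la\lambda
\newcommand\de\delta
\newcommand\ep\varepsilon
\newcommand\ph\varphi
\newcommand\si\sigma

\DeclareMathOperator\tr{tr}
\DeclareMathOperator\sgn{sgn}
\DeclareMathOperator\re{Re}
\DeclareMathOperator\im{Im}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}

\title[Spectrahedral relaxations via sums of cubes]
{Spectrahedral relaxations of hyperbolicity cones via sums of cubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
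To a real zero polynomial $p$ in $n$ variables, Schweighofer associates a
spectrahedron $S(p)$ given by a linear matrix inequality of size $n+1$. He shows
by means of the Helton--Vinnikov theorem that it contains the rigidly convex set
$C(p)$. We prove this containment from scratch. The quadratic form in question is
the derivative of a sum of cubes of roots. These roots move monotonically, as one
sees by comparing arguments in two factorizations of a univariate polynomial.

The same proof covers hyperbolicity cones. With squares in place of cubes, it also
gives Schweighofer's conditional theorem on wrapping $C(p)$ into a spectrahedron
that is exact on given planes, and with smaller matrices.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The theorem on which \cite{sch} is built says that the rigidly convex set $C(p)$
of a real zero polynomial $p$ lies in a small spectrahedron $S(p)$ that can be read
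off from the degree and the cubic part of $p$ \cite[Theorem 3.35]{sch}. The proof
given there rotates the coordinates, restricts $p$ to a plane, writes the
restriction as a determinant by the deep theorem of Helton and Vinnikov \cite{hv},
and then computes traces of products of matrices. The recent treatment by Sawall
and Schweighofer \cite[Theorem 2.22]{ss2} also relies on the Helton--Vinnikov
theorem.

Our idea is the following. One has to show $L(f^2g)\ge0$ for a certain linear form
$L$, where $f$ is any linear polynomial and $g=1+a^Tx$ with $a\in C(p)$. Now
$3L(f^2g)$ is the derivative of $L((f+sg)^3)$ at $s=0$, and $L((f+sg)^3)$ is the sum
of the cubes of the ``eigenvalues'' of $f+sg$. It is therefore enough to know that
these eigenvalues do not decrease with $s$, and we prove this directly.

The inequality has appeared before in other languages. It is the ``negative
curvature'' of hyperbolic barrier functions, which goes back to G\"uler \cite{gul}
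(see \cite[Section 6]{nt}). It is also contained in Saunderson's theorem on
parameterized Hermite matrices \cite[Theorem 3.7]{sau}, which is derived from the
existence of monotone real analytic eigenvalue branches \cite[Lemma 3.27]{abg}.
Tao \cite{tao} proves a version for stable polynomials without determinants. To use
it here, one first needs G\aa rding's theorem on changing the direction of
hyperbolicity \cite{gar}. Proofs avoiding the Helton--Vinnikov theorem can thus be
assembled from the literature. Our contribution is a shorter route. It needs no
analytic branches, no change of direction, no interlacing or partial fractions, and
no separate treatment of multiple roots.

The monotonicity of the eigenvalues is itself a classical part of G\aa rding's
theory. Harvey and Lawson \cite[Theorems 2.9 and 2.15]{hl} prove it by first
constructing analytic branches from local uniformizations of an algebraic curve.
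From them we take the idea that $d$ eigenvalues running from $-\infty$ to $\infty$
use up all of the degree $d$. We apply it to the argument of a complex polynomial,
in the manner of the classical Hermite--Biehler theorem, and then continuity of the
eigenvalues is all the regularity that is needed. Apart from basic calculus,
Sections \ref{sec:rz} to \ref{sec:hyp} use only the fundamental theorem of algebra
and the continuous dependence of the roots of a monic polynomial on its coefficients
\cite[Theorem 1.3.1]{rs}.

The main application of the relaxation in \cite[Subsection 8.2]{sch} is
conditional: the weak real zero amalgamation conjecture \cite[Conjecture 7.6]{ss1}
implies that $C(p)$ lies in a spectrahedron agreeing with it on finitely many
prescribed planes. Kummer and Sawall have since disproved this conjecture
\cite[Section 3]{ks}. In Section \ref{sec:wrap}, we therefore prove the implication
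in a form that needs just one amalgam for each plane. The Helton--Vinnikov theorem
enters only in the very last corollary, where it describes $C(p)$ on the planes
themselves.

\subsection{Notation}
We write $x=(x_1,\ldots,x_n)$. For $\al\in\N_0^n$, we put
$|\al|:=\al_1+\ldots+\al_n$, $x^\al:=x_1^{\al_1}\dotsm x_n^{\al_n}$ and
$\binom{|\al|}\al:=\frac{|\al|!}{\al_1!\dotsm\al_n!}$. The imaginary unit is $\ii$.
A \emph{linear polynomial} is one of the form $b_0+b^Tx$ with $b_0\in\R$ and
$b\in\R^n$. A \emph{pencil} is a symmetric matrix $M$ of linear polynomials, and it
defines the \emph{spectrahedron} $\{a\in\R^n\mid M(a)\succeq0\}$. Here $A\succeq0$
means that $A$ is positive semidefinite.

\section{Real zero polynomials and eigenvalues}\label{sec:rz}

\subsection{Definitions}

\begin{df}
A \emph{real zero polynomial} is a polynomial $p\in\R[x]$ with $p(0)\ne0$ such that
$p(tb)\in\R[t]$ has only real roots for each $b\in\R^n$. Its \emph{rigidly convex
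set} is
\[C(p):=\{a\in\R^n\mid p(ta)\ne0\text{ for all }t\in[0,1)\}.\]
\end{df}

In this section and the next, we fix a real zero polynomial $p$ and an integer
$d\ge\deg p$. We denote by
\[h:=\frac{x_0^d}{p(0)}\,p\left(\frac x{x_0}\right)\in\R[x_0,x]\]
the normalized homogenization of degree $d$.

\begin{df}\label{dfeig}
For a linear polynomial $f=b_0+b^Tx$, there are unique real numbers
$\mu_1\le\ldots\le\mu_d$, possibly zero, with
\begin{equation}\label{split}
\frac{p(tb)}{p(0)}=\prod_{j=1}^d(1+\mu_jt).
\end{equation}
The numbers $\la_j(f):=b_0+\mu_j$ are the \emph{eigenvalues} of $f$ (with respect to
$p$ and $d$).
\end{df}

\begin{rem}\label{basic}
\begin{enumerate}[(a)]
\item Homogenizing \eqref{split} gives $h(x_0,b)=\prod_j(x_0+\mu_j)$ and thus
\begin{equation}\label{charpoly}
h(b_0-t,b)=\prod_{j=1}^d(\la_j(f)-t).
\end{equation}
By the continuity of roots, each $\la_j(f)$ depends continuously on $f$.
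\item For $s\in\R$, the eigenvalues of $f+s$ are the $\la_j(f)+s$, and those of $sf$
are the $s\la_j(f)$ up to order.
\item A point $a\in\R^n$ lies in $C(p)$ if and only if all eigenvalues of $1+a^Tx$
are nonnegative. Indeed, $1+\mu t$ has no root in $[0,1)$ exactly when $1+\mu\ge0$.
\end{enumerate}
\end{rem}

\subsection{Monotonicity}

For $w\in\C\setminus\R$ and $s\in\R$, set
\[\theta_w(s):=\arctan\frac{s-\re w}{\im w}.\]
Since $s-w=-\ii(\im w)\left(1+\ii\frac{s-\re w}{\im w}\right)$, the continuous
function $\theta_w$ is an argument of $s-w$ up to an additive constant. It increases
from $-\frac\pi2$ to $\frac\pi2$ if $\im w>0$, and it decreases from $\frac\pi2$ to
$-\frac\pi2$ if $\im w<0$.

\begin{lem}[G\aa rding]\label{mono}
Let $f$ and $g$ be linear polynomials, and suppose that all eigenvalues of $g$ are
nonnegative. Then each $\la_j(f+sg)$ is a nondecreasing function of $s\in\R$.
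\end{lem}

\begin{proof}
We may suppose that the eigenvalues of $g$ are positive, for we can replace $g$ by
$g+\de$ and let $\de\searrow0$. Abbreviate $\la_j(s):=\la_j(f+sg)$. For $s\ne0$,
these numbers are $s$ times the eigenvalues of $g+\frac1sf$, and the latter converge
to those of $g$ as $|s|\to\infty$. Hence $\la_j(s)\to\pm\infty$ as $s\to\pm\infty$.

Fix $c\in\R$ and $\ep>0$, and set $w:=c+\ii\ep$. By \eqref{charpoly}, the product
$\prod_j(\la_j(s)-w)$ is a complex polynomial in $s$ of some degree $m\le d$. It has
no real root, so that
\[\prod_{j=1}^d(\la_j(s)-w)=\kappa\prod_{k=1}^m(s-w_k)\qquad(s\in\R)\]
with $\kappa\in\C\setminus\{0\}$ and $w_1,\ldots,w_m\in\C\setminus\R$. Comparing
arguments yields
\begin{equation}\label{phase}
\sum_{j=1}^d\theta_w(\la_j(s))=\text{const}+\sum_{k=1}^m\theta_{w_k}(s),
\end{equation}
at first modulo $2\pi$, and then exactly because both sums are continuous in $s$. As
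$s$ runs from $-\infty$ to $\infty$, the left hand side gains $d\pi$. Each of the
$m\le d$ summands on the right gains $\pi$ or $-\pi$. So all of them gain $\pi$,
which means that all of them are increasing functions. The left hand side of
\eqref{phase} is therefore nondecreasing. Letting $\ep\searrow0$ and dividing by
$\frac\pi2$, we see that
\[\si_c(s):=\sum_{j=1}^d\sgn(\la_j(s)-c)\]
is nondecreasing for each $c\in\R$.

If we had $\la_j(s)>c>\la_j(s')$ for some $j$, $c$ and $s<s'$, then the ordering of
the eigenvalues would give the contradiction
$\si_c(s)\ge d-2j+2>d-2j\ge\si_c(s')$.
\end{proof}

\section{The relaxation}

\subsection{The linear form and power sums}

We recall the linear form from \cite[Subsection 3.1]{sch}.

\begin{df}\label{dfL}
The linear form $L_{p,d}\colon\R[x]\to\R$ is determined by $L_{p,d}(1)=d$ and the
formal power series expansion
\[-\log\frac{p(-x)}{p(0)}=\sum_{\al\in\N_0^n\setminus\{0\}}
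\frac1{|\al|}\binom{|\al|}\al L_{p,d}(x^\al)x^\al.\]
\end{df}

The next lemma is stated in terms of companion matrices in
\cite[Proposition 2.16]{ss2}.

\begin{lem}\label{powersum}
For each linear polynomial $f$ and each $k\in\N_0$,
\[L_{p,d}(f^k)=\sum_{j=1}^d\la_j(f)^k.\]
\end{lem}

\begin{proof}
Write $f=b_0+b^Tx$ and substitute $tb$ for $x$ in the two power series of Definition
\ref{dfL}. By the multinomial theorem and \eqref{split},
\[\sum_{k=1}^\infty L_{p,d}((b^Tx)^k)\frac{t^k}k=-\sum_{j=1}^d\log(1-\mu_jt)
=\sum_{k=1}^\infty\left(\sum_{j=1}^d\mu_j^k\right)\frac{t^k}k.\]
Together with $L_{p,d}(1)=d$, this shows $L_{p,d}(\ph(b^Tx))=\sum_j\ph(\mu_j)$ for
all $\ph\in\R[t]$. Take $\ph=(b_0+t)^k$.
\end{proof}

\subsection{Relaxing rigidly convex sets}

\begin{df}\label{dfpencil}
Put $(m_0,m_1,\ldots,m_n):=(1,x_1,\ldots,x_n)$. Following \cite{sch}, we consider
the homogeneous pencil $M_{p,d}^*$ of size $n+1$ given by
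\[M_{p,d}^*(b_0,b):=\bigl(L_{p,d}(m_im_j(b_0+b^Tx))\bigr)_{0\le i,j\le n}
\qquad(b_0\in\R,\ b\in\R^n)\]
and the spectrahedra
\[S_d(p):=\{a\in\R^n\mid M_{p,d}^*(1,a)\succeq0\}\qquad\text{and}\qquad
S(p):=S_{\deg p}(p).\]
\end{df}

\begin{pro}\label{cubes}
If all eigenvalues of $g=b_0+b^Tx$ are nonnegative, then $M_{p,d}^*(b_0,b)\succeq0$.
\end{pro}

\begin{proof}
Let $v=(v_0,\ldots,v_n)\in\R^{n+1}$ and $f:=v_0+v_1x_1+\ldots+v_nx_n$. By Lemmas
\ref{powersum} and \ref{mono}, the polynomial function
\[s\mapsto L_{p,d}((f+sg)^3)=\sum_{j=1}^d\la_j(f+sg)^3\]
is nondecreasing. Its derivative at $0$, which is
$3L_{p,d}(f^2g)=3v^TM_{p,d}^*(b_0,b)v$, is thus nonnegative.
\end{proof}

\begin{thm}[Schweighofer]\label{relaxation}
Every real zero polynomial $p$ satisfies $C(p)\subseteq S_d(p)$ for all
$d\ge\deg p$. In particular, $C(p)\subseteq S(p)$.
\end{thm}

\begin{proof}
For $a\in C(p)$, Proposition \ref{cubes} applies to $g=1+a^Tx$ by Remark
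\ref{basic}(c).
\end{proof}

\section{Hyperbolicity cones}\label{sec:hyp}

Since Proposition \ref{cubes} allows any constant term $b_0$, the homogeneous
version of Theorem \ref{relaxation} from \cite[Subsection 6.5]{sch} is only a matter
of unwinding the definitions.

\begin{df}
A homogeneous polynomial $P\in\R[x_0,x]$ of degree $d$ is \emph{hyperbolic} in
direction $e\in\R^{n+1}\setminus\{0\}$ if $P(e)\ne0$ and $P(a-te)\in\R[t]$ has only
real roots for each $a\in\R^{n+1}$. The \emph{hyperbolicity cone} $C(P,e)$ consists
of those $a$ for which these roots are all nonnegative. Given an orthogonal matrix
$U$ with $Ue=\|e\|u$, where $u:=(1,0,\ldots,0)$, set $Q:=P\circ U^T$, $p:=Q(1,x)$
and
\[S(P,e):=\{a\in\R^{n+1}\mid M_{p,d}^*(Ua)\succeq0\}.\]
\end{df}

The choice of $U$ does not affect $S(P,e)$ \cite{sch}, but we will not need this.

\begin{thm}[Schweighofer]
If $P$ is hyperbolic in direction $e$, then $C(P,e)\subseteq S(P,e)$.
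\end{thm}

\begin{proof}
For all $a\in\R^{n+1}$, we have
\begin{equation}\label{rotated}
Q(Ua-tu)=P\left(a-\frac t{\|e\|}e\right).
\end{equation}
So $Q$ is hyperbolic in direction $u$. In view of $p(0)=Q(u)\ne0$ and
$p(tb)=t^dQ(\frac1t,b)$, it follows that $p$ is a real zero polynomial of degree at
most $d$, and $h=Q/p(0)$. Now let $a\in C(P,e)$ and write $Ua=(b_0,b)$. By
\eqref{charpoly}, the eigenvalues of $b_0+b^Tx$ are the roots of \eqref{rotated} and
hence nonnegative. Proposition \ref{cubes} gives $M_{p,d}^*(Ua)\succeq0$.
\end{proof}

\section{Wrapping rigidly convex sets}\label{sec:wrap}

\subsection{Squares instead of cubes}

For the wrapping theorem, an inequality of degree two suffices. It is again known
for hyperbolic barrier functions, see \cite[Remark 2]{nt}.

\begin{lem}\label{squares}
Let $p$ be a real zero polynomial and $d\ge\deg p$. If the linear polynomials $f$
and $g$ have only nonnegative eigenvalues, then $L_{p,d}(fg)\ge0$.
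\end{lem}

\begin{proof}
For $s>0$, Lemma \ref{mono} gives $0\le\la_j(f)\le\la_j(f+sg)$. Hence
$L_{p,d}((f+sg)^2-f^2)\ge0$ by Lemma \ref{powersum}. Divide by $2s$ and let
$s\searrow0$.
\end{proof}

\subsection{From an amalgam to a pencil}

Let now $x=(x_1,\ldots,x_\ell)$, $y=(y_1,\ldots,y_m)$ and $z=(z_1,\ldots,z_N)$ be
disjoint tuples of variables.

\begin{df}
An \emph{amalgam} of $p\in\R[x,y]$ and $r\in\R[x,z]$ is a real zero polynomial
$q\in\R[x,y,z]$ with $q(x,y,0)=p$ and $q(x,0,z)=r$.
\end{df}

The idea of amalgamating $p$ with the determinant of a general symmetric matrix is
taken from \cite[Subsection 8.2]{sch}, where the relaxation is then applied to the
amalgam. We use the amalgam instead to extend a given pencil without increasing its
size.

\begin{thm}\label{extension}
Let $p\in\R[x,y]$ be a real zero polynomial such that
\[p(x,0)=\det(I_d+x_1A_1+\ldots+x_\ell A_\ell)\]
with symmetric $A_i\in\R^{d\times d}$. Let $B_1,\ldots,B_N$ be an orthonormal basis
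of the space of symmetric matrices in $\R^{d\times d}$ with the scalar product
$\tr(AB)$. Suppose that $p$ and
\[r:=\det(I_d+x_1A_1+\ldots+x_\ell A_\ell+z_1B_1+\ldots+z_NB_N)\]
have an amalgam, of whatever degree. Then some pencil of size $d$ defines a
spectrahedron that contains $C(p)$ and agrees with $C(p)$ on $\R^\ell\times\{0\}$.
\end{thm}

\begin{proof}
Let $q$ be an amalgam. We take eigenvalues of linear polynomials with respect to $q$
and $\deg q$, and we write $L:=L_{q,\deg q}$. Define a pencil $\Phi$ by
\[\Phi(a,b):=\sum_{i=1}^NL\bigl(z_i(1+a^Tx+b^Ty)\bigr)B_i
\qquad(a\in\R^\ell,\ b\in\R^m).\]
For a linear combination $f$ of the $x_i$ and $z_i$, let $[f]$ be the corresponding
combination of the $A_i$ and $B_i$. The polynomial \eqref{split} belonging to $f$ is
$\det(I_d+t[f])$. So $f$ and $[f]$ have the same nonzero eigenvalues, counted with
multiplicity. By Lemma \ref{powersum}, $L(f)=\tr[f]$ and $L(f^2)=\tr([f]^2)$.
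Polarization gives $L(ff')=\tr([f][f'])$ for any two such combinations.

For $a\in\R^\ell$, we obtain
\[\Phi(a,0)=\sum_{i=1}^N\tr\bigl(B_i(I_d+[a^Tx])\bigr)B_i=I_d+[a^Tx].\]
This matrix is positive semidefinite if and only if $p(ta,0)=\det(I_d+t[a^Tx])$ has
no root in $[0,1)$, that is, if and only if $(a,0)\in C(p)$.

Finally, let $(a,b)\in C(p)$ and $v\in\R^d$. Then $(a,b,0)\in C(q)$, so that
$g:=1+a^Tx+b^Ty$ has nonnegative eigenvalues. So does $f:=\sum_i(v^TB_iv)z_i$,
because $[f]=vv^T$. By Lemma \ref{squares}, $v^T\Phi(a,b)v=L(fg)\ge0$.
\end{proof}

For $\ell=2$, the matrices $A_i$ are supplied by the theorem of Helton and Vinnikov
\cite[Theorem 2.2]{hv}: each real zero polynomial in $\R[x_1,x_2]$ of degree at most
$d$ with constant term $1$ equals $\det(I_d+x_1A_1+x_2A_2)$ for some symmetric
$A_1,A_2\in\R^{d\times d}$. (If the degree is less than $d$, one pads the matrices
with zeros.) The weak real zero amalgamation conjecture asserted that, for $\ell=2$,
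any real zero polynomials $p\in\R[x,y]$ and $r\in\R[x,z]$ with $p(x,0)=r(x,0)$ have
an amalgam. We recover the implication proved in \cite{sch}, using one instance of
the conjecture for each plane.

\begin{cor}\label{wrapping}
Let $p$ be a real zero polynomial of degree $d$ in $n\ge2$ variables, and let
$W_1,\ldots,W_k$ be two-dimensional subspaces of $\R^n$. The weak real zero
amalgamation conjecture implies that some pencil of size $kd$ defines a
spectrahedron that contains $C(p)$ and agrees with $C(p)$ on
$W_1\cup\ldots\cup W_k$.
\end{cor}

\begin{proof}
Block diagonal pencils define intersections, so it suffices to treat $k=1$. After a
linear change of coordinates and a scaling of $p$, we have $W_1=\R^2\times\{0\}$ and
$p(0)=1$. Choose $A_1$ and $A_2$ for $p(x_1,x_2,0)$ by the Helton--Vinnikov theorem.
The polynomial $r$ from Theorem \ref{extension} is a real zero polynomial because
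symmetric matrices have real eigenvalues, and it agrees with $p$ on the plane. The
conjecture thus provides the amalgam required in Theorem \ref{extension}.
\end{proof}

\begin{rem}
The size obtained in \cite[Subsection 8.2]{sch} is
$k\bigl(n+\frac{d(d+1)}2-1\bigr)$, and it is $k\bigl(n+\frac{d(d+1)}2-2\bigr)$ under
the stronger conjecture in which amalgams preserve the degree. Both numbers are at
least $kd$, so Corollary \ref{wrapping} covers both statements.
\end{rem}

\end{document}
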